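# Boundary shape identification with Robin condition: uniqueness from three sign-changing measurements in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a Robin inclusion and its impedance from Cauchy data of harmonic functions in a simply connected planar body. The classical uniqueness theorems for this problem require a positive input, which excludes Fourier modes and balanced currents. We first prove that three linearly independent inputs determine a Lipschitz inclusion with finitely many components, together with its bounded non-negative impedance, provided that every combination of the first two inputs changes sign at most twice. On a disc, $\sin t$, $\cos t$ and any third independent input therefore suffice. We then show that uniqueness can fail with two such inputs and that, for variable impedances, it can fail with three inputs if four sign changes are allowed. Finally, for smooth boundaries and a constant impedance, any three independent inputs make the least-squares shape Hessian at the exact shape strictly positive on non-zero normal deformations.

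## 1 Introduction

We consider a planar conductor $\Omega=D\setminus\overline\omega$ whose outer boundary $\Sigma=\partial D$ can be probed and whose inner boundary $\Gamma=\partial\omega$ is hidden. An electrostatic experiment produces a Cauchy pair $(f,g)$ for which

$$
\Delta u=0\ \text{ in }\Omega,\qquad u=f\ \text{ and }\ \partial_\nu u=g\ \text{ on }\Sigma,\qquad \partial_\nu u+\alpha u=0\ \text{ on }\Gamma. \tag{1}
$$

Here $\nu$ is the outward normal of $\Omega$, and $\alpha\ge0$ is the impedance, which models corrosion of $\Gamma$. One of $f$ and $g$ is the *input*. The other, observed on a non-empty open arc $\Sigma_0\subset\Sigma$, is the *measurement*.

**Problem 1.** Given $M$ inputs and the corresponding measurements, determine $\omega$ and $\alpha$.

One measurement is not enough, even if $\alpha$ is a known constant; see Cakoni and Kress [CK07] and Haddar and Kress [HK06]. Bacchelli [Bac09] proved that two linearly independent inputs determine a smooth boundary and its impedance if one of the inputs is positive. Pagani and Pierotti [PP09] obtained related results, and Sincich [Sin10] proved stability under a positivity assumption. Rundell [Run08] established local injectivity from two Cauchy pairs. For a recent account, see [ECAR26].

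Afraites and Rabago [AR24] showed numerically that several measurements greatly improve the reconstruction. Their planar experiments with multiple data use, as voltages or as currents, two, three or four of the functions

$$
\sin t,\qquad \cos t,\qquad \sin 2t,\qquad \cos 2t. \tag{2}
$$

Every non-zero combination of these functions changes sign, so the global uniqueness theorems above do not apply. The same is true of any family of *balanced* currents, that is, currents with $\int_\Sigma g\,ds=0$. We ask whether such data determine $\Gamma$ at all. We know of no earlier global uniqueness result for a fixed finite family of such inputs.

The difficulty is the following. In a region between two candidate boundaries, the Robin term has the wrong sign on one of them, and the common potentials are eigenfunctions of a Steklov-type problem. A positive eigenfunction belongs to a simple eigenvalue. Without positivity, one has to bound the multiplicity of a higher eigenvalue on an unknown and possibly irregular region.

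Our results are as follows.

1. Three independent inputs determine $(\omega,\alpha)$ if every combination of the first two changes sign at most twice (Theorem 2.1.1). This covers the first three functions in (2), and the balanced currents of four electrodes.
2. The first two functions in (2) do not suffice, even when $\alpha=1$ is known. For two balanced currents satisfying the same sign condition, the connected solutions are nested, and the area singles out one of them (Subsection 3.1).
3. For variable impedances, "twice" cannot be replaced by "four times" (Theorem 3.2.1).
4. In the smooth setting of [AR24], any three independent inputs remove the kernel of the shape Hessian (Proposition 4.1).

We now specify the setting. Let $D\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. A *configuration* is a pair $(\omega,\alpha)$, where $\omega\Subset D$ is a finite union of Lipschitz Jordan domains with disjoint closures, and $0\le\alpha\in L^\infty(\Gamma)$. We treat two cases together.

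- In the *Dirichlet case*, the inputs are Lipschitz functions $f$, and $\omega$ may be empty.
- In the *Neumann case*, the inputs are functions $g\in L^\infty(\Sigma)$, and we require $\alpha\not\equiv0$.

Each input gives a unique weak solution in $H^1(\Omega)$, which we call a *state*. We say that an input *changes sign at most twice* if it does not change sign, or if two points split $\Sigma$ into open arcs $I_+$ and $I_-$ on which it is, respectively, non-negative and non-positive. Our hypothesis is:

**(H)** The first two inputs are linearly independent, and each of their linear combinations changes sign at most twice.

**Remark 1.1.** Several of our tools are borrowed. Division by a positive solution is the device behind [Bac09, Sin10], although here that solution is not measured. Counting zeros through stream functions and boundary sign changes goes back to the Radó–Kneser–Choquet theorem and its extensions [AM94, AN01]. The algebraic identity in Subsection 2.4 is a form of Bianchi's superposition formula for the Moutard transformation; see [TT08, Sec. 5]. The main new point is that (H) provides a positive solution of the twice-transformed equation which is compatible with the Robin condition.

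Section 2 proves the uniqueness theorem. Section 3 examines the sharpness of its assumptions, Section 4 treats the shape Hessian, and Section 5 concludes.

## 2 Identifiability from three measurements

### 2.1 Main result and reduction to stream functions

**Theorem 2.1.1.** *Take three linearly independent inputs, all of Dirichlet type or all of Neumann type, which satisfy (H). If two configurations $(\omega,\alpha)$ and $(\tilde\omega,\tilde\alpha)$ give the same three measurements on $\Sigma_0$, then $\omega=\tilde\omega$ and $\alpha=\tilde\alpha$ almost everywhere.*

**Corollary 2.1.2.** *Each of the following families of inputs determines the configuration.*

(i) *On a disc: $\sin t$, $\cos t$ and any input outside their span.*

(ii) *On a disc: any $2N$ linearly independent trigonometric polynomials of degree at most $N$, where $N\ge2$.*

(iii) *On any $D$: the currents $\chi_{E_j}/|E_j|-\chi_{E_4}/|E_4|$, $j=1,2,3$, where $E_1,\dots,E_4$ are disjoint open arcs of $\Sigma$.*

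*Proof.* Every function in $\operatorname{span}\{1,\sin t,\cos t\}$ changes sign at most twice. This gives (i). It also gives (ii), since the span of the inputs meets this space in dimension at least two. In (iii), a combination of the first two currents is constant on each of three arcs and vanishes elsewhere, so it changes sign at most twice. ∎

We write $(a_1,a_2)^\perp=(-a_2,a_1)$ and denote by $u_0$ the state with input $1$. A *hole* is a component of $\overline\omega$. A *cell* is either a hole or a single point of $\Omega$, so that the cells partition $D$.

**Lemma 2.1.3.** *For each configuration there is $q>2$ such that the following hold.*

(i) *All states belong to $W^{1,q}(\Omega)\subset C(\overline\Omega)$, and $u_0>0$ on $\overline\Omega$.*

(ii) *For any states $h,k$ there is a stream function $[h,k]\in W^{1,q}(D)$, unique up to an additive constant, which is constant on each hole and satisfies*

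$$
\nabla[h,k]=(h\nabla k-k\nabla h)^\perp\quad\text{in }\Omega. \tag{3}
$$

*In the Neumann case, $\partial_s[h,k]=h\,\partial_\nu k-k\,\partial_\nu h$ on $\Sigma$, where $s$ is counterclockwise arclength.*

*Proof.* The trace of a state lies in every $L^r(\Gamma)$ with $r<\infty$. The regularity therefore follows from Gröger's theorem [Grö89]: on a Lipschitz domain, the mixed problem for $-\Delta+1$ is an isomorphism in the $W^{1,q}$ scale for $q$ slightly larger than $2$.

Testing with the negative part gives $u_0\ge0$, so $u_0>0$ in $\Omega$. Near a point of $\Gamma$, flatten the boundary by a bi-Lipschitz map. The Robin term becomes

$$
\int\beta(x_1)(u_0\varphi)(x_1,0)\,dx_1=-\int_{x_2>0}\beta(x_1)\,\partial_2(u_0\varphi)\,dx,\qquad\beta\in L^\infty .
$$

The even reflection of $u_0$ thus solves a uniformly elliptic equation with bounded coefficients. It is positive by the weak Harnack inequality [GT01, Thm. 8.18]. Near $\Sigma$ in the Neumann case, the reflection is a supersolution and the same inequality applies. This proves (i).

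For $\varphi\in C_c^\infty(D)$, test the equation for $k$ with $h\varphi$, test the equation for $h$ with $k\varphi$, and subtract. The Robin terms cancel. Hence $h\nabla k-k\nabla h$, extended by zero to $\omega$, is a divergence-free $L^q$ field in the simply connected domain $D$. This gives (3). Test functions which do not vanish on $\Sigma$ give the last formula. ∎

Theorem 2.1.1 will follow from two propositions. The first reduces the comparison of two configurations to a statement about one.

**Proposition 2.1.4.** *Suppose that two configurations with $\omega\ne\tilde\omega$ give the same measurements for $M$ inputs. After interchanging them if necessary, there is an open set $O\Subset D$ with $O\cap\Omega\ne\emptyset$ and $\partial O\subset\Gamma\cup\tilde\Gamma$ such that every $[u_i,u_j]$ is constant on $\partial O$. Here $u_1,\dots,u_M$ are the states for $(\omega,\alpha)$.*

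*Proof.* Let $G$ be the component of $\Omega\cap\tilde\Omega$ adjacent to $\Sigma$. Unique continuation from $\Sigma_0$ gives $u_i=\tilde u_i$ in $G$. We may therefore normalize the stream functions so that $[u_i,u_j]=[\tilde u_i,\tilde u_j]$ on $\overline G$.

Since $\omega\ne\tilde\omega$, we may assume that $G\ne\Omega$. As $\Omega$ is connected, it contains a point of $\partial G$, and this point lies on $\tilde\Gamma$. Thus $\Omega\cap\tilde\omega\neq\emptyset$. Let $O$ be a component of $D\setminus\overline G$ which meets this set.

On the sphere, $O$ is a complementary domain of the continuum $\overline G\cup(\mathbb R^2\setminus D)\cup\{\infty\}$, so $\partial O$ is connected. Moreover, $\partial O\subset\overline G\cap(\Gamma\cup\tilde\Gamma)$. On this set, the continuous function $[u_i,u_j]$ takes only finitely many values. It is therefore constant on $\partial O$. ∎

**Proposition 2.1.5.** *Let $u,v$ be the states of two inputs satisfying (H). Let $O\Subset D$ be an open set which meets $\Omega$, and let $p$ be a state. If $[u,v]$, $[v,p]$ and $[p,u]$ are constant on $\partial O$, then $p\in\operatorname{span}\{u,v\}$.*

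We prove this in Subsection 2.4, after some preparation.

### 2.2 Counting zeros

For a state $h$, put

$$
h^*=[u_0,h],\qquad \Phi_h=\frac h{u_0}+i\,h^*,
$$

with any choice of the additive constant in $h^*$. We extend $h/u_0$ harmonically into the holes, so that $\Phi_h$ is continuous on $\overline D$. If $P\subset D$ is open and $\Phi_h\neq0$ on $\partial P$, we write $\deg(\Phi_h,P)$ for the Brouwer degree at $0$. For $\zeta\in\mathbb C$, the map $\Phi_h-\zeta$ is of the same form, with state $h-(\operatorname{Re}\zeta)u_0$.

**Lemma 2.2.1.** *Let $h\not\equiv0$ be a state, and let $P\subset D$ be open with $\Phi_h\ne0$ on $\partial P$.*

(i) *The zeros of $\Phi_h|_{\Omega\cup\Gamma}$ are isolated, and $h$ has finitely many zeros on $\Gamma$.*

(ii) *We have $\deg(\Phi_h,P)\ge0$. If $\Phi_h$ vanishes somewhere in $P\setminus\omega$, then $\deg(\Phi_h,P)\ge1$.*

(iii) *If the input of $h$ changes sign at most twice and $P\Subset D$, then $\deg(\Phi_h,P)\le1$.*

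*Proof.* We may assume that $h/u_0$ is not constant. By analyticity, it is then not constant on any open subset of $\Omega$.

(i) By (3),

$$
\nabla h^*=u_0^2\,\big(\nabla(h/u_0)\big)^\perp,\qquad \det D\Phi_h=u_0^2\,|\nabla(h/u_0)|^2\quad\text{in }\Omega. \tag{4}
$$

Thus $\Phi_h$ is quasiregular in $\Omega$, and its zeros there are isolated by Stoïlow factorization [AIM09, Sec. 5.5]. If $\Phi_h(x_0)=0$ with $x_0\in\Gamma$, then $\Phi_h$ is real on the component of $\Gamma$ through $x_0$. After flattening the boundary, the rule $\Phi_h(\bar z)=\overline{\Phi_h(z)}$ extends it quasiregularly across $x_0$, so this zero is also isolated. Normalizing $h^*=0$ on one hole at a time gives the assertion about $h$.

(ii) The degree of $\Phi_h-\zeta$ is constant for $\zeta$ in a small disc $B$ about $0$. The holes are mapped into finitely many horizontal lines. By Sard's theorem and (4), for almost every $\zeta\in B$ the degree equals the number of preimages of $\zeta$ in $P\cap\Omega$.

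If $\Phi_h$ has a zero in $P\setminus\omega$, there are points of $P\cap\Omega$ arbitrarily near it at which the Jacobian is positive. Then $\Phi_h(P\cap\Omega)$ contains an open subset of $B$, so the degree is at least one.

(iii) It suffices to find maps $\hat\Phi=\Phi_{\hat h}$, arbitrarily close to $\Phi_h$ uniformly, which do not vanish on $\Sigma$ and have winding number at most one along $\Sigma$. Indeed, (ii) then gives

$$
\deg(\Phi_h,P)=\deg(\hat\Phi,D)-\deg(\hat\Phi,D\setminus\overline P)\le1 .
$$

If the input has one sign, so does $h$. We then take $\hat h=h\pm\varepsilon u_0$, and the winding number is zero. Otherwise, let $I_\pm$ be the two arcs.

In the Dirichlet case, add to the input a small multiple of a Lipschitz function which is positive on $I_+$ and negative on $I_-$. The real part of $\hat\Phi|_\Sigma$ then vanishes only at the two endpoints. Add a small imaginary constant so that $\hat\Phi\ne0$ there. On each arc, $\hat\Phi$ stays in a closed half-plane bounded by the imaginary axis. Its argument therefore increases by at most $2\pi$ along $\Sigma$.

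In the Neumann case, add $\varepsilon(\chi_{I_+}-\chi_{I_-})$ to the input, and call the result $\hat g$. By Lemma 2.1.3,

$$
\partial_s\operatorname{Im}\hat\Phi=u_0\hat g-\hat h\quad\text{on }\Sigma. \tag{5}
$$

The curve $\hat\Phi(\Sigma)$ has one Lipschitz and one continuous coordinate, so it has zero area. Subtract a constant $\zeta\notin\hat\Phi(\Sigma)$ with $|\zeta|<\varepsilon$, keeping the same notation. Then $\hat\Phi\ne0$ on $\Sigma$, equation (5) still holds, and $\pm\hat g>0$ on $I_\pm$.

Follow a continuous argument $\vartheta$ of $\hat\Phi$ from the initial point of $I_+$, starting in $[-\pi,\pi)$. On $I_+$, equation (5) shows that $\operatorname{Im}\hat\Phi$ increases strictly wherever $\operatorname{Re}\hat\Phi<0$. Hence $\vartheta$ cannot reach $\pi$ on $\overline{I_+}$. On $I_-$, the imaginary part decreases strictly wherever $\operatorname{Re}\hat\Phi>0$. Hence $\vartheta$ cannot reach $2\pi$ on $\overline{I_-}$. The total increase is less than $3\pi$, so the winding number is at most one. ∎

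### 2.3 The centre of a pair of states

In this subsection, $u$ and $v$ are the states of two inputs satisfying (H). We put

$$
w=u+iv,\qquad\psi=[u,v].
$$

The function $\psi$ is not constant on any open subset of $\Omega$, since otherwise $u$ and $v$ would be linearly dependent.

**Definition 2.3.1.** A cell $C$ is a *centre* if every linear combination of $u$ and $v$ vanishes somewhere on $C\setminus\omega$.

In particular, a point of $\Omega$ is a centre exactly when $w$ vanishes there.

**Lemma 2.3.2.** *There is at most one centre. If $C$ is a centre and $u^*,v^*$ are normalized to vanish on $C$, then*

$$
S:=v\,u^*-u\,v^*=u_0\operatorname{Im}\big(\Phi_u\overline{\Phi_v}\big)
$$

*has no zero in $(\Omega\cup\Gamma)\setminus C$.*

*Proof.* Suppose that $S(x)=0$, where $x\in\Omega\cup\Gamma$ lies in a cell $C'\ne C$. Then a non-trivial real combination $\Phi_h=a\Phi_u+b\Phi_v$ vanishes at $x$. Since $C$ is a centre, $\Phi_h$ also vanishes somewhere on $C\setminus\omega$.

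For small $r$, the $r$-neighbourhoods of $C$ and $C'$ are disjoint and have their boundaries in $\Omega$. By Lemma 2.2.1(i), we can choose $r$ so that these boundaries contain no zero of $\Phi_h$. By part (ii), the degree on the union of the two neighbourhoods is at least two. This contradicts part (iii).

If $C'$ were a second centre, we could choose $(a,b)\ne(0,0)$ with $au^*+bv^*=0$ on $C'$. At a zero of $au+bv$ on $C'\setminus\omega$ we would have $S=0$, which has just been excluded. ∎

**Lemma 2.3.3.** *Let $W\Subset D$ be non-empty and open, and let $c\in\mathbb R$. If $\psi>c$ in $W$ and $\psi=c$ on $\partial W$, then $W$ contains a centre $C$, and $S>0$ in $(\Omega\cup\Gamma)\setminus C$. The same holds with both inequalities reversed.*

*Proof.* Choose a regular value $c'\in(c,\max_{\overline W}\psi)$ of $\psi|_\Omega$ which is not taken on a hole, and let $P=W\cap\{\psi>c'\}$. Its boundary consists of finitely many smooth closed curves in $\Omega$. Orient them as the boundary of $P$, and let $n$ be the outward normal. By (3),

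$$
u\,\partial_sv-v\,\partial_su=-\partial_n\psi>0\quad\text{on }\partial P.
$$

Thus $w\ne0$ on $\partial P$, and its total winding number there is positive.

Suppose that $P$ contains no centre. Then $w\neq0$ in $P\cap\Omega$. On the boundary of each hole in $P$, some combination of $u$ and $v$ is strictly positive, so the harmonic extension of $w$ into that hole does not vanish. The total winding number is then zero, a contradiction.

So $P$ contains a centre $C$. By Lemma 2.3.2, $S$ has a strict sign on the connected set $(\Omega\cup\Gamma)\setminus C$. Suppose that it is negative, and put $Z_\lambda=(1-\lambda)\Phi_v+\lambda i\Phi_u$ for $0\le\lambda\le1$. On $\partial P$,

$$
\operatorname{Im}\big(\Phi_u\overline{Z_\lambda}\big)=(1-\lambda)S/u_0-\lambda|\Phi_u|^2<0 .
$$

Hence $\operatorname{Re}\Phi_u+i\operatorname{Re}Z_\lambda$ is a homotopy without zeros from $w/u_0$ to $\overline{\Phi_u}$. The total winding number of $w$ is then $-\deg(\Phi_u,P)\le0$, again a contradiction.

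The last assertion follows on replacing $v$ by $-v$. ∎

**Lemma 2.3.4.** *Let $O\Subset D$ be an open set which meets $\Omega$, and suppose that $\psi=0$ on $\partial O$. After replacing $v$ by $-v$ if necessary, $O$ contains a centre $C$, we have $S>0$ in $(\Omega\cup\Gamma)\setminus C$, and $\psi>0$ on every cell contained in $O$.*

*Proof.* At least one of the two sets $O\cap\{\pm\psi>0\}$ is non-empty. By Lemmas 2.3.2 and 2.3.3, exactly one is. We may thus assume that $\psi\ge0$ in $O$. Lemma 2.3.3 gives the centre $C\subset O\cap\{\psi>0\}$ and the sign of $S$.

Suppose that $\psi(x)=0$ at some $x\in O\cap\Omega$. Then $x$ is not the centre, so $w(x)\ne0$. Near $x$ we have $\nabla\psi=|w|^2(\nabla\arg w)^\perp$, and hence $\operatorname{div}(|w|^{-2}\nabla\psi)=0$. By the strong minimum principle, $\psi$ vanishes near $x$, which is impossible.

Suppose finally that $\psi=0$ on a hole contained in $O$. Take a small neighbourhood $P\Subset O$ of that hole, disjoint from $C$ and with $\partial P\subset\Omega$. Then $c=\min_{\partial P}\psi>0$. Lemma 2.3.3, applied to $P\cap\{\psi<c\}$, produces a second centre, contrary to Lemma 2.3.2. ∎

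### 2.4 Proof of the uniqueness result

*Proof of Proposition 2.1.5.* Normalize

$$
\psi=[u,v],\qquad A=[v,p],\qquad B=[p,u]
$$

to vanish on $\partial O$, with the sign of $v$ chosen as in Lemma 2.3.4. Let $W=O\cap\{\psi>0\}$. This set contains $C$ and $O\cap\Omega$. Since $\psi=0$ on $\partial W$, each hole is either contained in $W$ or disjoint from it.

By Lemma 2.3.4, the cell of a point of $\partial W$ is not contained in $O$. Being connected and meeting $\overline O$, it meets $\partial O$. Stream functions are constant on cells, so

$$
\psi=A=B=0\quad\text{on }\partial W. \tag{6}
$$

*Step 1: two transformed functions.* Put $A_0=-v^*$ and $B_0=u^*$, normalized to vanish on $C$. These are the stream functions $[v,u_0]$ and $[u_0,u]$. Define

$$
T=\psi p+Au+Bv,\qquad T_0=\psi u_0+A_0u+B_0v=\psi u_0+S .
$$

We have $\psi>0$ and $S=0$ on $C\setminus\omega$, while $\psi\ge0$ and $S>0$ on the rest of $\overline W\setminus\omega$. Hence $T_0>0$ on the compact set $\overline W\setminus\omega$. The quotient $m=T/T_0$ is continuous there, and it vanishes on $\partial W\setminus\omega$ by (6).

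*Step 2: an equation for the quotient.* By (3), $p\nabla\psi+u\nabla A+v\nabla B=0$, and the same identity holds with $(u_0,A_0,B_0)$ in place of $(p,A,B)$. Therefore

$$
\nabla T=\psi\nabla p+A\nabla u+B\nabla v,\qquad \nabla T_0=\psi\nabla u_0+A_0\nabla u+B_0\nabla v. \tag{7}
$$

Expanding and using (3) again, we obtain

$$
\begin{aligned}
(T_0\nabla T-T\nabla T_0)^\perp={}&\psi^2\nabla[u_0,p]+\psi\,(A\nabla B_0+B_0\nabla A-A_0\nabla B-B\nabla A_0)\\
&-(AB_0-A_0B)\nabla\psi .
\end{aligned}
$$

Consequently the function

$$
N=[u_0,p]+\frac{AB_0-A_0B}{\psi}\in H^1_{\rm loc}(W)
$$

satisfies

$$
\nabla N=(T_0/\psi)^2\,(\nabla m)^\perp\ \text{ in }W\cap\Omega,\qquad\nabla N=0\ \text{ in }W\cap\omega. \tag{8}
$$

*Step 3: the maximum principle.* For $\varepsilon>0$, let $\varphi=(|m|-\varepsilon)^+\operatorname{sgn}m$ in $W\cap\Omega$. This function vanishes near $\partial W$. Extend it into the holes contained in $W$, so that it becomes an $H^1$ function with compact support in $W$. Since $(\nabla\varphi)^\perp$ is divergence-free, (8) gives

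$$
0=\int_W\nabla N\cdot(\nabla\varphi)^\perp\,dx=\int_{W\cap\Omega}(T_0/\psi)^2\,|\nabla\varphi|^2\,dx .
$$

The extension of $\varphi$ by zero is thus constant on the connected set $\Omega$, and it vanishes near $\Sigma$. As $\varepsilon$ is arbitrary, $T=0$ in $W\cap\Omega$.

*Step 4: linear dependence.* Let $\mathbf X=(A,B,\psi)$ and $\mathbf u=(u,v,p)$. In $W\cap\Omega$, Step 3 and (7) show that the non-zero vector $\mathbf X$ is orthogonal to $\mathbf u$, $\partial_1\mathbf u$ and $\partial_2\mathbf u$. By (3),

$$
\partial_1\mathbf X=-\mathbf u\times\partial_2\mathbf u,\qquad\partial_2\mathbf X=\mathbf u\times\partial_1\mathbf u .
$$

Both derivatives are therefore parallel to $\mathbf X$, so the direction of $\mathbf X$ is locally constant. Since $\psi>0$, the identity $\mathbf X\cdot\mathbf u=0$ expresses $p$ as a fixed combination of $u$ and $v$ on an open set. By analyticity, this holds throughout $\Omega$. ∎

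*Proof of Theorem 2.1.1.* If $\omega\ne\tilde\omega$, Propositions 2.1.4 and 2.1.5 show that the three states of one configuration are linearly dependent. So are their inputs, contrary to the assumption.

Hence $\omega=\tilde\omega$, and the states agree in $\Omega$ by unique continuation. The first state $u$ then satisfies $(\alpha-\tilde\alpha)u=0$ almost everywhere on $\Gamma$. It has finitely many zeros there by Lemma 2.2.1(i), so $\alpha=\tilde\alpha$ almost everywhere. ∎

## 3 Sharpness of the assumptions

### 3.1 Two measurements

We begin with a radial example, of the kind known for a single measurement [HK06].

**Example 3.1.1.** Let $D$ be the unit disc, let $\omega$ be the concentric disc of radius $r$, and let $\alpha=1$. The states with inputs $\cos t$ and $\sin t$ are multiples of

$$
\big(1+b\,|x|^{-2}\big)\,x_j,\quad j=1,2,\qquad b=\frac{r^2(1-r)}{1+r}.
$$

Both $r=1/2$ and $r=(3+\sqrt{33})/12$ give $b=1/12$. These two inclusions thus give the same two measurements, in the Dirichlet and in the Neumann case.

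In the unit ball of $\mathbb R^3$, the corresponding states are multiples of $(1+b|x|^{-3})x_j$ with $b=r^3(1-r)/(2+r)$. This is not injective in $r$. Hence the three inputs $x_1,x_2,x_3$ do not determine the inclusion, and the literal analogue of Corollary 2.1.2(i) fails in space.

For balanced currents, the ambiguity can be described without any symmetry.

**Theorem 3.1.2.** *Take two balanced Neumann inputs satisfying (H), and let $(\omega,\alpha)$ be a configuration with $\omega$ connected.*

(i) *If a different configuration $(\tilde\omega,\tilde\alpha)$, with $\tilde\omega$ connected, gives the same two measurements, then one inclusion is compactly contained in the other. The stream function $\psi$ of the smaller inclusion is constant on the boundary of the larger one. In particular, the two measurements and the area determine a connected inclusion and its impedance.*

(ii) *Suppose that $\Gamma$ is of class $C^{1,1}$ and that $\alpha$ is positive and Lipschitz. Then the level curves of $\psi$ in $\Omega$ close to $\Gamma$ bound a one-parameter family of inclusions which, with suitable positive analytic impedances, all give the same two measurements as $(\omega,\alpha)$.*

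*Proof.* Every combination $h$ of the two states satisfies

$$
\int_\Gamma\alpha h\,ds=\int_\Sigma\partial_\nu h\,ds=0. \tag{9}
$$

Hence $\overline\omega$ is the centre. The same holds for any other configuration with a connected inclusion.

(i) As in the proof of Theorem 2.1.1, equal inclusions would force equal impedances, so $\omega\neq\tilde\omega$. Take $O$ from Proposition 2.1.4, interchanging the configurations if necessary. Lemma 2.3.4 gives $\overline\omega\subset O$, and therefore $\partial O\subset\tilde\Gamma$. A non-empty bounded open set whose boundary lies in a Jordan curve is the interior of that curve. Thus $O=\tilde\omega$.

(ii) By elliptic regularity, the states are $C^1$ up to $\Gamma$. Let $h$ be a non-trivial combination of $u$ and $v$, and normalize $h^*=0$ on $\Gamma$. We show that every zero $z_1$ of $h$ on $\Gamma$ is simple.

By (9), $h$ changes sign on $\Gamma$, so it has a second zero $z_2$. Let $P_j=B(z_j,r)\cap\Omega$, with $r$ so small that these sets are disjoint and relatively compact in $D$, and that $z_j$ is the only zero of $\Phi_h$ in $\overline{P_j}$.

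Since $\Phi_h$ is real on $\Gamma$, the function $\zeta\mapsto\deg(\Phi_h-\zeta,P_j)$ is constant on each of the open upper and lower halves of a small disc about $0$. By Lemma 2.2.1(ii), for $j=2$ it is positive on at least one half. If $h^*$ took both signs arbitrarily near $z_1$, then for $j=1$ it would be positive on both halves. Some purely imaginary $\zeta$ would then give $\deg(\Phi_h-\zeta,P_1\cup P_2)\ge2$, contrary to Lemma 2.2.1(iii).

So $h^*$ has one sign near $z_1$. By (4), $\operatorname{div}(u_0^{-2}\nabla h^*)=0$, and Hopf's lemma gives $\nabla h^*(z_1)\ne0$. Thus $\nabla h(z_1)\ne0$. The Robin condition gives $\partial_\nu h(z_1)=0$, and so $\partial_sh(z_1)\ne0$.

It follows that $u\,\partial_sv-v\,\partial_su$ never vanishes on $\Gamma$. Hence $w\ne0$ and $\nabla\psi\ne0$ there. The nearby level curves of $\psi$ are analytic Jordan curves whose normals converge to those of $\Gamma$. On each of them $u\,\partial_\nu v-v\,\partial_\nu u=0$, so $\tilde\alpha=-\partial_\nu w/w$ is real. It is close to $\alpha$, hence positive, and both $u$ and $v$ satisfy the Robin condition with this impedance. ∎

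The two steps in (ii), first choosing a curve tangent to a field and then reading off the impedance, have a counterpart in acoustic scattering [DLT26].

### 3.2 Inputs with four sign changes

**Theorem 3.2.1.** *There are a Jordan domain $D$ with analytic boundary and two different configurations, with connected analytic inclusions and positive analytic impedances, which have three linearly independent Cauchy pairs in common. For every non-trivial combination of the first two pairs, the Dirichlet data and the Neumann data each have exactly four zeros.*

*Proof.* *Step 1: a family of curves.* We use coordinates $(x,y)$. For $0<a<1$, let

$$
u=xy,\qquad v=\sin(x+a)\cosh y,\qquad w=u+iv .
$$

Then $(u\nabla v-v\nabla u)^\perp=\nabla\psi$, where

$$
\psi=X(x)Y(y),\qquad X=\sin(x+a)-x\cos(x+a),\qquad Y=\cosh y-y\sinh y .
$$

Since $X'=x\sin(x+a)$, the function $X$ is positive between two simple zeros $-d\in(-\pi-a,-a)$ and $d'\in(\pi-a,2\pi-a)$. Its critical points in between are $-a$, $0$ and $\pi-a$, with values $a$, $\sin a$ and $\pi-a$. The even function $Y$ decreases from $1$ to $0$ on $[0,\ell]$, where $\ell\tanh\ell=1$. Put

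$$
R=(-d,d')\times(-\ell,\ell),\qquad K_c=R\cap\{\psi>c\}.
$$

Suppose that $0<c<\sin^2a$ or $c=2$. Then $c$ is a regular value of $\psi$ in $R$, and $\{X>c\}\cap(-d,d')$ is an interval. So $K_c$ is a Jordan domain with analytic boundary. With the outward normal $n=-\nabla\psi/|\nabla\psi|$, a direct computation gives

$$
\partial_nw=\rho\,w,\qquad\rho=\frac{u_xv_y-u_yv_x}{|\nabla\psi|}=\frac{X\cosh y-Y\sin(x+a)}{|\nabla\psi|}\quad\text{on }\partial K_c. \tag{10}
$$

We claim that $\rho>0$. For $c=2$ this follows from $X\ge2$ and $Y\le1$. For $c<\sin^2a$ it is clear where $\sin(x+a)\le0$. At the remaining points, $X\ge\sin a$ and $Y=c/X<\sin a$, which proves the claim.

*Step 2: a third solution.* For $0<a<1$ and $0<c<\sin^2a$, consider on $H^1(K_c\setminus\overline{K_2})$ the quadratic form

$$
Q_{a,c}(h)=\int_{K_c\setminus\overline{K_2}}|\nabla h|^2+\int_{\partial K_2}\rho h^2-\int_{\partial K_c}\rho h^2 .
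$$

Its kernel consists of the harmonic functions with $\partial_nh=\rho h$ on both curves. In particular, it contains $u$ and $v$.

The eigenvalues of $Q_{a,c}$ relative to $L^2$ tend to $+\infty$ and depend continuously on $(a,c)$, and the parameter set is connected. If the kernel always had dimension two, the number of negative eigenvalues would be constant. We show that this number is unbounded.

As $a\to0$ we have $d\to0$, because $\sin x-x\cos x<0$ on $(-\pi,0)$. Fix $k\ge1$ and consider

$$
h(x,y)=\Big(\frac{d-x}{2d}\Big)^+\varphi(y),
$$

where $\varphi$ is a polynomial of degree less than $k$. For small $a$, these functions vanish on $\overline{K_2}$, since $X\le1+|x|$.

The only zeros of $w$ in $\overline R$ are $(-a,0)$ and $(\pi-a,0)$, and both lie in $K_c$. The divergence theorem in $R\setminus\overline{K_c}$ therefore shows that

$$
\int_{\partial K_c}\rho h^2=\int_{\partial K_c}h^2\,\partial_n\log|w|\ \longrightarrow\ \int_{\partial R}h^2\,\partial_n\log|w|\qquad\text{as }c\to0.
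$$

Since $\psi=0$ on $\partial R$, we have $\partial_n\log|w|=\partial_nu/u$ there almost everywhere. This equals $1/d$ on the left side and is positive on the other three sides. With norms taken in $L^2(-\ell,\ell)$, it follows that

$$
\lim_{c\to0}Q_{a,c}(h)\le\int_R|\nabla h|^2-\frac1d\|\varphi\|^2=-\frac1{2d}\|\varphi\|^2+\frac{2d}3\|\varphi'\|^2 .
$$

Taking first $a$ and then $c$ small makes $Q_{a,c}$ negative definite on a $k$-dimensional space. Since $k$ is arbitrary, for some $(a,c)$ the kernel contains a function $p\notin\operatorname{span}\{u,v\}$.

*Step 3: the two configurations.* Since $\partial K_c$ and $\rho$ are analytic, $p$ extends harmonically across $\partial K_c$. Let $D=K_{c'}$, with $c'<c$ so close to $c$ that $p$ is harmonic near $\overline D\setminus K_c$. Then $u,v,p$ are states for both $(K_2,\rho)$ and $(K_c,\rho)$.

On $\Sigma=\partial K_{c'}$, the argument of $w$ has non-vanishing derivative, because $\nabla\psi\ne0$. Moreover, $u=xy$ has exactly four zeros on $\Sigma$. Hence every non-trivial combination of $u$ and $v$ has exactly four. By (10), so does its normal derivative. ∎

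## 4 Shape Hessian with multiple measurements

We now adopt the assumptions of [AR24, Sec. 3] in the plane. The boundaries are of class $C^{2,1}$, the impedance $\alpha>0$ is a known constant, and the inputs lie in $H^{5/2}(\Sigma)$ in the Dirichlet case and in $H^{3/2}(\Sigma)$ in the Neumann case. Let $J$ be one half of the sum of the squared $L^2(\Sigma)$ misfits of $M$ measurements.

Let $\mathbf V$ be an admissible deformation field, with normal component $V_n$ on $\Gamma$. By [AR24, Secs. 3.2 and 3.6], the shape derivative $u_i'$ of the $i$th state is harmonic, has zero input on $\Sigma$, and satisfies

$$
\partial_\nu u_i'+\alpha u_i'=\partial_s(V_n\,\partial_su_i)+\alpha(\alpha-\kappa)V_nu_i\quad\text{on }\Gamma,\qquad\kappa=\operatorname{div}_\tau\nu. \tag{11}
$$

At a shape $\Omega^*$ with $J(\Omega^*)=0$, the value $d^2J(\Omega^*)[\mathbf V,\mathbf V]$ is $\sum_i\|\partial_\nu u_i'\|^2_{L^2(\Sigma)}$ in the Dirichlet case and $\sum_i\|u_i'\|^2_{L^2(\Sigma)}$ in the Neumann case.

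At this linearized level, hypothesis (H) is not needed. The proof uses the Wronskian argument by which Cakoni and Kress [CK13] identify generalized impedances on a known boundary.

**Proposition 4.1.** *Under the above assumptions, if three of the inputs are linearly independent, then $d^2J(\Omega^*)[\mathbf V,\mathbf V]>0$ whenever $V_n\not\equiv0$ on $\Gamma^*$.*

*Proof.* Suppose that the Hessian vanishes at $\mathbf V$. Each $u_i'$ then has zero Cauchy data on $\Sigma$, so it vanishes identically, and so does the right-hand side of (11).

Let $\mathbf u=(u_1,u_2,u_3)$ consist of three independent states. By (11), $V_n\,\mathbf u\times\partial_s\mathbf u$ equals a constant vector $\mathbf c$ on each component of $\Gamma^*$. The state $\mathbf c\cdot\mathbf u$ vanishes on that component, so $\mathbf c=0$ by Lemma 2.2.1(i).

On an arc where $V_n\ne0$, we therefore have $\mathbf u\times\partial_s\mathbf u=0$. Then $u_1$ and $u_2$ are proportional on a subarc, which contradicts the same lemma. ∎

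**Remark 4.2.** Two inputs do not suffice here either. In the planar setting of Example 3.1.1 we have $\kappa=-1/r$. For $V_n=1$, the right-hand side of (11) is $(1+r^{-1}-r^{-2})u_i$, which vanishes at $r=(\sqrt5-1)/2$. At this radius, the Hessian for $\sin t$ and $\cos t$ has a non-trivial kernel. In particular, the positivity of the single-measurement Hessian mentioned in [AR24, Sec. 3.4] requires an additional hypothesis.

## 5 Conclusion

In a simply connected planar body, a Robin inclusion and its impedance can be identified without a positive input. Three independent inputs satisfying (H) are enough. For the family (2) on a disc, the first three functions give both global uniqueness and a shape Hessian without kernel, whereas the first two guarantee neither.

We have not proved a stability estimate, and the positivity in Proposition 4.1 does not imply coercivity. The counterexample of Theorem 3.2.1 uses variable impedances, so it leaves open whether (H) can be dropped when $\alpha$ is a known constant. It also remains to find a substitute for (H) in three dimensions.
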